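# A SHORT PROOF OF SPIEGELMAN'S RISK BOUND FOR WINDOW ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiegelman's bound for the mean square error of a window estimate is derived from the formula for the variance of a sample mean, and its constant is reduced from 20 to 4. Only a finite second moment of the response is assumed. The oscillation term must be averaged within each window first, as in the original proof, since the bound is false otherwise. The accompanying rates, for a covariate with a moment of order greater than one and a response that is bounded or has a fourth moment, also receive a shorter proof and a better order.

## INTRODUCTION

Spiegelman (1977), called "the report" below, obtains rates for window estimates without requiring a continuous regression function. Its main result, labelled the Lemma there, bounds the risk by an oscillation term and a sampling term. Its Theorems 3 and 4 turn the sampling term into a rate under moment conditions. These results correspond to Theorems 1 and 3 here. Some statements in the report need correction, and Appendix 2 gives a counterexample for each correction made.

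The report splits the error into noise, bias and the contribution of an empty window, and estimates the three separately. So does the simplest earlier argument that I know, the proof of Theorem 5.2 in Györfi, Kohler, Krzyżak and Walk (2002), which treats Lipschitz functions. That proof uses a binomial summation for the noise and an exponential estimate for the empty window.

The proof below conditions only on *which* observations fall in the window. The estimate is then an ordinary sample mean, and one inequality covers both empty and nonempty windows. The three separate estimates, the summation and the exponential bound all drop out. For the rates, Markov's inequality replaces the report's rearrangement of the distribution of the covariate.

The tools are classical, and what is offered here is their arrangement. Conditioning on the count in a cell is familiar from post-stratified sampling (Cochran (1977)) and from partitioning estimates. Centring at the population mean of the window is standard in kernel regression. Inequality (3) follows from a formula of Chao and Strawderman (1972), and its proof by symmetry is folklore. Covering bounds like (1) and (5) appear in Devroye and Wagner (1980) and Spiegelman and Sacks (1980); see also Aldaz (2017). Kohler, Krzyżak and Walk (2009) obtain rates for smooth functions under moment conditions on the covariate. No result from these works is assumed.

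## GENERAL FRAMEWORK

Let $(\Theta,X),(\Theta_1,X_1),(\Theta_2,X_2),\ldots$ be independent and identically distributed pairs of real random variables with $E\Theta^2<\infty$. Write $\mu$ for the law of $X$ and $\delta^*(x)=E[\Theta\mid X=x]$. For $b>0$ and $n\ge1$ put

$$I_x=(x-b,x+b),\qquad p(x)=\mu(I_x),\qquad W_i=1\{X_i\in I_X\},\qquad N=\sum_{i=1}^nW_i .$$

The window estimate is $\delta_n=\sum_{i=1}^n\Theta_iW_i/(1\vee N)$.

A half-open interval $U$ of length $b$ lies in the window of each of its points. Hence

$$p\ge\mu(U)\ \text{ on }U,\qquad\text{and}\qquad \int_U\frac{d\mu}{p}\le1. \tag{1}$$

In particular $p(X)>0$ almost surely. Set $g(x,y)=(\delta^*(y)-\delta^*(x))^2$ and $\kappa(x)=1/(1\vee np(x))$. The oscillation term and the sampling term are

$$B=\int E[g(x,X_1)\mid X_1\in I_x]\,\mu(dx),\qquad 
V=\int E[\Theta_1^2\mid X_1\in I_x]\,\kappa(x)\,\mu(dx).$$

## STATEMENT AND PROOFS OF THE THEOREMS

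**Theorem 1 (the risk bound).** If $E\Theta^2<\infty$, then for all $n\ge1$ and $b>0$,

$$E(\delta_n-\delta^*(X))^2\le 2B+2V\le4\max\{B,V\}.$$

*Amplification.* The report has the constant 20 and writes the first term as $E[g(X,X_1)\mid W_1=1]$. Its proof conditions on $X$ as well, which yields $B$, and omits $X$ only in the last line. Taken literally, the printed expression would mean

$$B^\circ=E[g(X,X_1)W_1]/EW_1 .$$

With $B^\circ$ in place of $B$, no universal constant works (Appendix 2). If $p(X)\ge EW_1/9$ almost surely, then $B\le9B^\circ$, and Theorem 1 gives the literal version too, with the constant 20.

**Proof.** Condition throughout on $X=x$, where $p=p(x)>0$. Put $m=\delta^*(x)$, and let $a$ and $s$ be the first and second moments of $\Theta_1$ given $X_1\in I_x$.

Given $W_1,\ldots,W_n$, the $N$ responses in the window are independent, each with mean $a$ and variance $s-a^2$. So

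$$E[(\delta_n-m)^2\mid W_1,\ldots,W_n]=
\begin{cases}(a-m)^2+(s-a^2)/N,&N\ge1,\\ m^2,&N=0.\end{cases}$$

In the first case $1/N\le2/(1+N)$. In the second, $m^2\le2(a-m)^2+2a^2$ and $a^2\le s$. Thus in both cases

$$E[(\delta_n-m)^2\mid W_1,\ldots,W_n]\le2(a-m)^2+\frac{2s}{1+N}. \tag{2}$$

Now take one more observation. The $n+1$ ratios $W_i/(W_1+\cdots+W_{n+1})$, with $0/0=0$, have equal expectations and sum to at most 1. The last has expectation $p\,E[1/(1+N)]$. Therefore

$$E\frac1{1+N}\le\min\Big\{1,\frac1{(n+1)p}\Big\}\le\kappa(x). \tag{3}$$

Finally $a-m=E[\delta^*(X_1)-m\mid X_1\in I_x]$, so $(a-m)^2\le E[g(x,X_1)\mid X_1\in I_x]$ by Jensen's inequality. Take expectations in (2) and integrate over $x$. Q.E.D.

The two terms will now be estimated. The weight $w=W_1/p(X)$ satisfies

$$E[w\mid X]=1,\qquad B=E[w\,g(X,X_1)],\qquad V=E[w\,\Theta_1^2\,\kappa(X)].$$

Theorem 2 concerns the oscillation term and is not needed for Theorem 3. Part (a) contains the report's Theorem 1. Part (b) replaces its Theorem 2, which is false. Part (c) contains the atomic case of its unnumbered theorem and corrects the density case. Put $\sigma=P(X_1=X)=\sum_x\mu(\{x\})^2$.

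**Theorem 2.** (a) If $|\delta^*|\le1$, then $B\le4E[w;X_1\ne X]$. If also $\sigma>0$, then $B^\circ\le4P(0<|X_1-X|<b)/\sigma$.

(b) Suppose $g(x,y)=K(x,y)\Delta(|x-y|)$, where $K\ge0$ is symmetric and $\Delta\ge0$ is nondecreasing. Then

$$B\le\Delta(b)\big(EK^2(X,X_1)\;E[1/p(X)]\big)^{1/2}.$$

(c) With $K$ and $\Delta$ as in (b), let $U_i$, $i\in\mathbb Z$, be consecutive half-open intervals of length $b$ that partition the line. Suppose that some $K^*\ge0$ satisfies

$$\iint_{U_i\times U_j}K\,d\mu\,d\mu\le\mu(U_i)\int_{U_j}K^*d\mu\qquad(|i-j|\le1).$$

Then $B\le3\Delta(b)EK^*(X)$. If $\sigma>0$, then $B^\circ\le3\Delta(b)EK^*(X)/\sigma$.

**Proof.** For (a), use $g(x,y)\le4\cdot1\{x\ne y\}$ and $EW_1\ge\sigma$.

In the other two parts $B\le\Delta(b)E[wK(X,X_1)]$. Part (b) follows from the Cauchy–Schwarz inequality, since $Ew^2=E[1/p(X)]$.

For (c), on the event $X\in U_i$ we have $w\le1/\mu(U_i)$ by (1), and $w=0$ unless $X_1\in U_j$ for some $j$ with $|i-j|\le1$. Hence

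$$E[wK(X,X_1)]\le\sum_{|i-j|\le1}\int_{U_j}K^*d\mu=3EK^*(X).$$

Lastly, $W_1\le w$ gives $B^\circ\le B/\sigma$. Q.E.D.

**Theorem 3 (the rates).** Suppose $E|X|^{1+t}\le1$ for some $t>0$, and put

$$\rho=\frac1n+3(nb)^{-(1+t)/(2+t)}.$$

If $|\Theta|\le1$, then $V\le\rho$. If $E\Theta^4\le1$, then $V\le\sqrt{2\rho}$.

**Proof.** Let $D=E\kappa(X)$ and $r>0$. Cover $[-r,r]$ by at most $1+2r/b$ half-open intervals of length $b$. By (1), each contributes at most $1/n$ to $D$. Elsewhere use $\kappa\le1$ and Markov's inequality. This gives

$$D\le\frac{1+2r/b}{n}+r^{-(1+t)}. \tag{4}$$

The choice $r=(nb)^{1/(2+t)}$ yields $D\le\rho$. If $|\Theta|\le1$, then $V\le D$, which proves the first claim.

Two half-open intervals of length $b$ cover a window, so (1) also gives

$$E[w\mid X_1,\Theta_1]=\psi(X_1),\qquad\text{where}\quad\psi(y)=\int_{I_y}\frac{d\mu}{p}\le2. \tag{5}$$

By the Cauchy–Schwarz inequality, $V^2\le E[w\Theta_1^4]\,E[w\kappa(X)^2]\le2E\Theta^4\cdot D$. Q.E.D.

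## EXAMPLES

**Example 1.** Let $|\Theta|\le1$ and $\delta^*(x)=\frac12\cdot1\{x\ge0\}$. Suppose $E|X|^{1+t}\le1$ and that $X$ has a density bounded by $C$. The product $w\,g(X,X_1)$ vanishes unless $|X|<b$, so $B\le Cb/2$. With $b=n^{-(1+t)/(3+2t)}$, Theorems 1 and 3 give the risk $O(n^{-(1+t)/(3+2t)})$ for this discontinuous function.

**Example 2.** The exponent in the bound $V\le\rho$ cannot be improved. Let $nb\ge1$, $\Theta=1$ and $L=\lfloor n(nb)^{-(1+t)/(2+t)}\rfloor$. Give mass $1/n$ to each of $b,2b,\ldots,Lb$, and the remaining mass to 0. Then $E|X|^{1+t}\le L^{2+t}b^{1+t}/n\le1$, while

$$V\ge L/n\ge(nb)^{-(1+t)/(2+t)}-1/n .$$

## COMMENT

**The printed rates.** The report's Theorems 3 and 4 assert $V\le Q$ and $V\le\sqrt{3Q}$ in the two cases of Theorem 3, where

$$s_0=\Big(\frac{nt}{b^{1+t}}\Big)^{1/(2+t)},\qquad
Q=\frac{2+s_0}{n}+\frac1{b^{1+t}}\int_{s_0}^\infty\frac{d\ell}{\ell^{1+t}}=\frac{2+s_0+s_0^2/t^2}{n}.$$

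My copy is corrupt at this point. I read the exponent in $s_0$ as $1/(2+t)$, and take the fourth-moment hypothesis from the report's proof.

In this notation $n\rho=1+3t^{-1/(2+t)}s_0$. This is linear in $s_0$, whereas $nQ$ is quadratic. So for fixed $t$, the bound $\rho$ is of smaller order than $Q$ as $s_0\to\infty$. The constants compare as follows.

* If $t\le1$, the arithmetic-geometric mean inequality gives $1+s_0+s_0^2/t^2\ge3t^{-2/3}s_0\ge3t^{-1/(2+t)}s_0$. So $\rho\le Q$.
* If $t>1$ and $s_0\ge2t^2$, then $s_0+s_0^2/t^2\ge3s_0$. Again $\rho\le Q$.
* For all parameters, (4) with $r=bs_0$ gives $nD\le1+2s_0+s_0/t\le2nQ$.

In the first two cases Theorem 3 implies both printed bounds. For unrestricted parameters, bounded responses satisfy $V\le2Q$. Appendix 2 shows that the factor 2 cannot be lowered, so the printed $V\le Q$ is not always true. The printed $V\le\sqrt{3Q}$ is always true, and Appendix 1 recovers its constant in the remaining range.

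**Consistency.** The report also remarks that both terms tend to zero. By (5), for any $M>0$ and any continuous $f$ of compact support,

$$\sqrt B\le(1+\sqrt2)\|\delta^*-f\|_{L^2(\mu)}+\sup_{|x-y|<b}|f(x)-f(y)|,\qquad V\le MD+2E[\Theta^2;\Theta^2>M].$$

Such $f$ are dense in $L^2(\mu)$. Moreover, (4) holds for every $\mu$ if its last term is replaced by $P(|X|>r)$. Hence $B$, $V$ and the risk tend to zero whenever $E\Theta^2<\infty$, $b\to0$ and $nb\to\infty$. For window estimates on the line, this is the consistency theorem of Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

## CONCLUSIONS

The risk bound rests on the variance of a sample mean and the symmetry of $n+1$ observations. The moment rates need one further fact: a half-open interval of length $b$ lies in the window of each of its points.

## Appendix 1. The printed constant in the fourth-moment bound

We show that $E\Theta^4\le1$ implies $V^2\le\frac32D$. When $E|X|^{1+t}\le1$ we have $D\le2Q$, so this gives $V\le\sqrt{3Q}$ for all $n$, $b$ and $t$. Theorems 1–3 do not use this refinement.

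Let $J=I_c$ be a window of mass $q>0$. Since $E[w;X\in J]=q$,

$$\int_J\psi\,d\mu-q=E[w;X_1\in J]-E[w;X\in J]
=\int_{J^c}\int_{J\cap I_z}\Big(\frac1{p(z)}-\frac1{p(y)}\Big)\mu(dy)\,\mu(dz).$$

Only points $z$ in $H=[c+b,c+2b)$, or in its mirror image about $c$, contribute. Suppose $h=\mu(H)>0$. For $z\in H$ put $e=\mu(J\cap I_z)$. Since $H\subset I_z$, we have $p(z)\ge e+h$. For $y\in J\cap I_z$ we have $I_y\subset J\cup H$, so $p(y)\le q+h$. The inner integral is therefore at most

$$\frac{e(q-e)}{(e+h)(q+h)}\le\frac{q}{4h}.$$

Thus $H$ contributes at most $q/4$, and so does its mirror image. It follows that $E[w\psi(X_1)\mid X]\le3/2$.

Since $\psi\ge p>0$ almost everywhere, the Cauchy–Schwarz inequality, weighted as in Schur's test, gives

$$V^2\le E\Big[\frac{w\,\Theta_1^4}{\psi(X_1)}\Big]\;E\big[w\,\psi(X_1)\kappa(X)^2\big]\le E\Theta^4\cdot\tfrac32D.\qquad\text{Q.E.D.}$$

## Appendix 2. Why the corrections are necessary

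**The risk bound with $B^\circ$.** Let $b=1$. Put mass $1/2$ at 0, with $\Theta=0$ there. For $j=1,\ldots,L$, put mass $1/(4L)$ at each of $3j$ and $3j+\frac12$, with $\Theta=1$ and $\Theta=-1$ respectively. As $n\to\infty$, $\delta_n\to0$ almost surely and boundedly. So the risk tends to $1/2$, while $V\to0$. But $E[g(X,X_1)W_1]=1/(2L)$ and $EW_1\ge1/4$, so $B^\circ\le2/L$. Since $L$ is arbitrary, no fixed multiple of $\max\{B^\circ,V\}$ bounds the risk.

**The report's Theorem 2.** It asserts that $EK^2=1$ makes the oscillation term at most $6\Delta(b)$. Take $\Theta=X$ uniform on $[0,1]$, and $\Delta(r)=\sqrt{8/3}\,r^{9/4}$. Then $EK^2=\frac38E|X-X_1|^{-1/2}=1$. As $b\to0$, both $B$ and $B^\circ$ are asymptotic to $b^2/3$, which is not $O(\Delta(b))$.

**The density case of the unnumbered theorem.** Its bound is proportional to the supremum of the density of $X$. Replace $X$, $b$ and $\Delta(\cdot)$ by $cX$, $cb$ and $\Delta(\cdot/c)$, and rescale the arguments of $K$ and $K^*$ accordingly. This preserves $B$, $B^\circ$, $\Delta(b)$, $EK^*$ and $E\Theta^2$, but divides that supremum by $c$. Letting $c\to\infty$ contradicts the bound whenever the oscillation term is positive.

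**The constant in the report's Theorem 3.** Let $\Theta=1$ and $n=2L$. Let $X$ be uniform on the points $\pm(j-\frac12)b$, $1\le j\le L$, with $b$ chosen so that $E|X|^{1+t}=1$. Then $p(X)=1/n$, so $V=1$. As $t\to\infty$, both $1/b$ and $s_0$ tend to $L-\frac12$, and hence $Q\to(L+\frac32)/(2L)$. This limit is below 1 for $L\ge2$, and it tends to $1/2$ as $L\to\infty$.
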